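# Point patterns of extremes in any dimension: sharp total variation rates for regular log-concave densities

Claude

*Autonomous unpublished manuscript*

**Abstract**

A pattern of $k$ independent observations from a density $p$ on $\mathbb R^d$ can be tested for novelty through the number, mean and maximum of the exceedances of $-\log p$ over a threshold. Luca, Clifton and Vanrumste (2016) found the joint limit law of these features for a fixed density and a fixed expected number $\lambda$ of exceedances, under a Gumbel hypothesis.

We bound the total variation error of this law for all $d$, $k$ and $0<\lambda\le\sqrt k$. Put $L=\log(k/\lambda)$ and $\ell=\log(e+\lambda)$. For log-concave densities satisfying a radial growth condition of index $\kappa$, the error is at most a universal constant times
$$R=\frac{\kappa\ell}{L}\Big(1+\ell\min\Big\{1,\frac dL\Big\}\Big).$$
For $\kappa\ge2$ and $L$ above a universal constant, the worst error over this class has order exactly $\min\{1,R\}$, in every dimension.

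A second bound covers Gaussian mixtures with a common covariance matrix. It is uniform in the centres, and it is small in high dimension when $k$ is large, $\lambda$ is fixed and no weight is too small.

**Keywords:** novelty detection; extreme value theory; log-concave densities; high dimension; total variation

## 1. Introduction

A one-class classifier learns a model of normal behaviour and raises an alarm when new data disagree with it. Abnormal examples are scarce, so the alarm level often has to be set from a theoretical null distribution. The false-alarm rate is then only as reliable as that distribution.

This article concerns patterns $S=\{X_1,\dots,X_k\}\subset\mathbb R^d$ which, under the null hypothesis, are drawn independently from a density $p$. Luca et al. (2016) summarize $S$ by the number, mean and maximum of the exceedances of $Z_i=-\log p(X_i)$. Their Theorem 2 gives the joint limit of these features, assuming that $Z$ has asymptotically exponential excesses. The convergence is in distribution, has no rate, and concerns one fixed density. In applications $d$ may be comparable to $k$ or much larger, and the theorem then gives no guarantee.

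We strengthen it in four ways, for log-concave densities that satisfy a growth condition along rays from the mode.

1. The hypothesis on $Z$ is no longer assumed. The growth condition is checked directly on $p$, and allows dependent coordinates.
2. The approximation holds in total variation. For a fixed growth index and fixed $\lambda$, the error is $O(1/\log k)$ with a constant independent of the dimension.
3. The expected number of exceedances may grow. For a fixed index, $\log\lambda=o(\sqrt{\log k})$ suffices in all dimensions at once.
4. For indices at least 2 and large $k$, the bound is optimal up to a universal factor, jointly in $d$, $k$, $\lambda$ and the index.

We also treat high-dimensional Gaussian mixtures with a common covariance matrix, which include Gaussian kernel density estimates.

Section 2 reviews earlier work and fixes notation. Section 3 states the results, and Section 4 gives examples and the consequence for classification. The proofs are in Appendix A.

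## 2. Related work and EVT

We first discuss the closest results and then recall the limit law from extreme value theory (EVT).

### 2.1 Related work

Clifton et al. (2011) applied univariate EVT to density values. Luca et al. (2016) combined the three features studied here, and Luca et al. (2018) considered patterns of random length. Hyndman and Frazier (2026) justify a generalized Pareto approximation for $-\log p(X)$, allowing a misspecified model, under moment and regularity conditions. Their theorem is a limit statement for a fixed distribution.

For a fixed univariate law, strong approximations of exceedances are well developed (Reiss, 1989; Falk et al., 2011; Padoan and Rizzelli, 2024). The order $1/\log k$ for normal maxima is due to Hall (1979). Limit theorems in growing dimension are known for gamma arrays (Bose et al., 2008) and for norms and distances of vectors with independent coordinates (Biau and Mason, 2015; Heiny and Kleemann, 2023).

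For general log-concave $p$, Bobkov and Madiman (2011) and Fradelizi et al. (2016) proved concentration inequalities for $-\log p(X)$. The latter authors also note that its law depends only on the volumes of the level sets of $p$, which is our starting point. Concentration bounds the tail from above, whereas exceedances require its local shape. We know of no earlier dimension-free approximation of that shape for a class such as the one below.

Two classical devices are used in the proofs: Lindeberg's replacement of one summand at a time, and the extraction of a uniform component from a density in order to smooth a sum (Prokhorov, 1952).

### 2.2 Exceedance features and their limit law

Throughout, $k\ge2$, $0<\lambda\le\sqrt k$, and
$$L=\log(k/\lambda),\qquad \ell=\log(e+\lambda).$$
The letters $C,c$ denote positive universal constants that may change from line to line. The constants implicit in $O(\cdot)$ and $\asymp$ are universal too.

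Suppose that $Z=-\log p(X)$ has a continuous distribution. Define the threshold $u$ and the scale $\sigma$, assumed finite, by
$$P(Z>u)=\lambda/k=e^{-L},\qquad \sigma=E(Z-u\mid Z>u).$$
Both requirements hold automatically in Theorems 2 and 3. Let $G$ be the law of $(Z-u)/\sigma$ given $Z>u$, and let $\mathrm{Exp}$ be the standard exponential law.

Let $N$ count the $Z_i$ above $u$, and let $V$ and $M$ be the mean and maximum of their excesses $Z_i-u$. We study
$$T=(N,\,V/\sigma,\,M/\sigma)\quad\text{conditionally on }N\ge1 .$$

Let $n^*$ be a Poisson$(\lambda)$ variable conditioned to be positive. Let $\Pi_\lambda$ be the joint law of $n^*$ and of the mean and maximum of $n^*$ independent standard exponentials. This is the limit law of Luca et al. (2016), who express its distribution function through translated chi-squared laws. The error of interest is
$$\Delta_{k,\lambda}(p)=d_{TV}\big(\mathcal L(T),\Pi_\lambda\big).$$

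For $\lambda=1$, the pair $(u,\sigma)$ is their $(c_k,d_k)$. They also allow the threshold $c_k+xd_k$, $x\ge0$, with the scale $d_k$ and the limit $\Pi_{e^{-x}}$. Appendix A.1 shows that the total variation error of that version is at most $Ce^x(\Delta_{k,1}(p)+1/k)$. Our upper bounds therefore cover it as well.

## 3. Error bounds for the exceedance features

Section 3.1 reduces the problem to the shape of the tail of $Z$. Sections 3.2 and 3.3 determine that shape for two families of models.

### 3.1 General densities

**Theorem 1** *Let $p$ be any density as in Section 2.2.*

*(i) We have $\Delta_{k,\lambda}(p)\le(1+\lambda)\,d_{TV}(G,\mathrm{Exp})+2e^{-L}$. The same inequality holds with both total variation distances replaced by uniform distances between distribution functions.*

*(ii) Suppose that on $(u,\infty)$ the law of $Z$ is $f(z)\,dz+\nu(dz)$, where $\nu$ is a nonnegative measure. Suppose that for some $h,f_*>0$ and $\alpha,\beta,\gamma\ge0$,*
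$$-\alpha(1+y)-\beta y^2\le\log\frac{f(u+y/h)}{f_*}+y\le\alpha(1+y)\qquad(y>0),\tag{1}$$
*and $e^L\int(1+h(z-u))\,\nu(dz)\le\gamma$. Then*
$$\Delta_{k,\lambda}(p)\le C\big(\alpha\ell+\beta\ell^2+(1+\lambda)\gamma\big)+2e^{-L}.$$

Part (i) is a standard argument. It recovers the limit of Luca et al. (2016) at their threshold $c_k$, because their hypothesis says that $G$ tends to $\mathrm{Exp}$.

Part (ii) reduces the cost of the errors $\alpha$ and $\beta$ from a factor $\lambda$ to powers of $\log\lambda$. Scaling by the mean excess cancels their first-order effect on the sum. What remains is mainly their effect near height $\log\lambda$, where the maximum lies.

### 3.2 Regular log-concave densities

Let $\kappa\ge1$. Call a density $p=e^{-\varphi}$ **$\kappa$-regular** if $\varphi:\mathbb R^d\to\mathbb R$ is convex and has a minimizer $x_0$ such that
$$s\mapsto\varphi(x_0+s^{1/\kappa}\theta)\ \text{ is concave on }[0,\infty)\text{ for every }\theta\in\mathbb R^d .$$
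For twice continuously differentiable $\varphi$, this means
$$\langle\nabla^2\varphi(x)(x-x_0),\,x-x_0\rangle\le(\kappa-1)\,\langle\nabla\varphi(x),\,x-x_0\rangle .\tag{2}$$
Write $\mathcal P(d,\kappa)$ for this class, which increases with $\kappa$. The following is the main result.

**Theorem 2** *Let $d\ge1$, $\kappa\ge1$, $k\ge2$ and $0<\lambda\le\sqrt k$, and put*
$$R=\frac{\kappa\ell}{L}\Big(1+\ell\min\Big\{1,\frac dL\Big\}\Big).$$

*(i) Every $p\in\mathcal P(d,\kappa)$ satisfies $\Delta_{k,\lambda}(p)\le CR$.*

*(ii) There is a universal $L_0$ such that, if $\kappa\ge2$ and $L\ge L_0$, some spherically symmetric $p\in\mathcal P(d,\kappa)$ satisfies $\Delta_{k,\lambda}(p)\ge c\min\{1,R\}$.*

The proof is in Appendices A.2 and A.3. Since $L\asymp\log k$ for $1\le\lambda\le\sqrt k$, the theorem gives the exact range in which the limit law is valid.

**Corollary 3** *Fix $\kappa\ge2$, and let $k\to\infty$ with $1\le\lambda=\lambda_k\le\sqrt k$.*

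*(i) The error tends to zero uniformly over $\bigcup_d\mathcal P(d,\kappa)$ if and only if $\log\lambda=o(\sqrt{\log k})$.*

*(ii) For fixed $d$, it tends to zero uniformly over $\mathcal P(d,\kappa)$ if and only if $\log\lambda=o(\log k)$.*

Taking $\kappa=L$ in Theorem 2(ii) shows that log-concavity alone gives no uniform convergence, in any dimension.

### 3.3 Gaussian mixtures

Mixtures are usually not log-concave. In high dimension, however, a random direction is nearly orthogonal to all differences of centres, and this can take the place of convexity.

**Theorem 4** *Let $p=\sum_j\pi_j\,\mathcal N(\mu_j,\Sigma)$ be a finite mixture on $\mathbb R^d$ with arbitrary centres, a common positive definite $\Sigma$, and smallest weight $\pi_{\min}>0$. Put $K=\log\big(d(e+\lambda)/\pi_{\min}\big)$. For $k\ge2$ and $0<\lambda\le\sqrt k$,*
$$\Delta_{k,\lambda}(p)\le C\Big[\frac{\ell^2}{L}+\ell K\Big(\frac1d+\frac1{\sqrt{dL}}\Big)\Big].$$

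The proof is in Appendix A.4. This bound is informative only for large $d$, and we do not claim that it is sharp.

## 4. Examples and classification

### 4.1 Models covered

Regularity is preserved by invertible affine maps and by products of densities, with the same $\kappa$. The following densities are regular in every dimension.

- If $aI\preceq\nabla^2\varphi\preceq(\kappa-1)aI$ for some $a>0$, then (2) holds. In particular, all nondegenerate Gaussians are 2-regular.
- The density proportional to $\exp(-\|x\|^\kappa)$ is $\kappa$-regular for any norm.
- If the vectors $a_i$ span $\mathbb R^d$ and each $\psi_i(t)$ is $|t|$, $t^2$ or $\log\cosh t$, the density proportional to $\exp(-\sum_i\psi_i(\langle a_i,x\rangle))$ is 2-regular.

Luca et al. (2016) illustrate their theorem on a mixture of two standard Gaussians centred at $(0,0)$ and $(1,1)$. There $\nabla^2\varphi$ equals $I$ minus the posterior covariance of the centre, so it lies between $I/2$ and $I$. That example is therefore 3-regular.

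A Gaussian kernel density estimate on $n$ training points has $\pi_{\min}\ge1/n$. For patterns drawn from this density and fixed $\lambda$, Theorem 4 gives convergence when $k,d\to\infty$ and
$$\log n=o\big(\min\{d,\sqrt{d\log k}\}\big).$$
The convergence is uniform over all training sets and bandwidth matrices.

### 4.2 False-alarm rates

Consider any classifier that declares $S$ novel when $N\ge1$ and the standardized features lie in a Borel set $A$. Its false-alarm probability differs from the nominal value $(1-e^{-\lambda})\Pi_\lambda(A)$ by at most $\Delta_{k,\lambda}(p)+\lambda/k$. Hence, for fixed $\lambda$, a single calibration under $\Pi_\lambda$ is accurate to order $\kappa/\log k$ for every rejection region, every $\kappa$-regular density and every dimension.

## 5. Conclusion

For regular log-concave densities of index at least 2, we have determined the worst-case total variation error of the limit law of Luca et al. (2016) up to a universal factor, once $k/\lambda$ is large. The dimension affects this error by at most a factor of order $\log(e+\lambda)$. A related upper bound holds for high-dimensional Gaussian mixtures with a common covariance.

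The results assume independent observations from $p$ and exact values of $u$ and $\sigma$. They do not account for the error made in estimating $p$, and the universal constants have not been optimized.

## Appendix A. Proofs

Since $\Delta_{k,\lambda}\le1$, we may assume in each upper bound that the right-hand side, without its factor $C$, is below a small universal constant.

### A.1 Proof of Theorem 1

**Proof** (i) The count $N$ is binomial $(k,\lambda/k)$. Given $N$, the standardized excesses are independent with law $G$. By Barbour and Hall (1984), the total variation distance between this binomial law and Poisson$(\lambda)$ is at most $(1-e^{-\lambda})\lambda/k$. For any two laws $P,Q$ and any event $A$ of positive probability under both,
$$d_{TV}\big(P(\cdot\mid A),Q(\cdot\mid A)\big)\le2\,d_{TV}(P,Q)/Q(A).\tag{3}$$
So, conditionally on $N\ge1$, we may replace $N$ by $n^*$ at a cost of $2e^{-L}$. Note that $En^*=\lambda/(1-e^{-\lambda})\le1+\lambda$.

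Now replace the excesses by exponentials one at a time. Each replacement costs at most $d_{TV}(G,\mathrm{Exp})$. The event $\{\text{mean}\le v,\ \text{maximum}\le w\}$ has half-lines as its sections in each variable. For such events, each replacement costs at most the uniform distance between the distribution functions. This proves (i).

(ii) *Step 1: normalization.* Put $q(y)=f(u+y/h)/f_*$. From (1) and $|e^x-1|\le|x|e^{\max(x,0)}$,
$$|q(y)-e^{-y}|\le\big(\alpha(1+y)+\beta y^2\big)e^{-y+\alpha(1+y)}.\tag{4}$$
Hence $\int q$ and $\mu=\int yq/\int q$ are both $1+O(\alpha+\beta)$. The probability density $g(y)=\mu q(\mu y)/\int q$ has mean one. The bounds (1) and (4) hold for $\log g(y)+y$ and $|g(y)-e^{-y}|$, with $\alpha'=C(\alpha+\beta)$ and $\beta'=2\beta$ in place of $\alpha$ and $\beta$.

*Step 2: a fixed number of excesses.* For $n\ge1$, put $\ell_n=\log(e+n)$ and $\varepsilon_n=\alpha'\ell_n+\beta'\ell_n^2$. We claim that the laws of (sum, maximum) of $n$ independent variables, under $g$ and under $\mathrm{Exp}$, are within $C\varepsilon_n$ in total variation.

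We may assume $\varepsilon_n\le1/100$. Then $g(y)\ge0.96\,e^{-y}$ on $[0,\ell_n+1]$. Both densities are thus at least $1/4$ on $[0,1]$, and both laws give $(y,\infty)$ mass at least $e^{-y}/2$ when $y\le\ell_n$. The difference $\delta(y)=g(y)-e^{-y}$ satisfies $\int\delta=\int y\delta=0$, and (4) gives
$$\int(1+y^2)|\delta|\le C\varepsilon_n,\qquad|\delta(y)|\le C\varepsilon_ne^{-y}\ \ (y\le\ell_n),\qquad\int_{\ell_n}^\infty|\delta|\le\frac{C\varepsilon_n}{n}.\tag{5}$$

Let $F:\mathbb R^2\to[0,1]$ be measurable. Replacing one variable at a time writes the difference of the expectations of $F$ as a sum of $n$ terms $\int\Psi\delta$, where
$$\Psi(y)=E\,F\big(S'+y,\max\{M',y\}\big).$$
Here $S'$ and $M'$ are the sum and maximum of $n-1$ independent variables, each with one of the two densities; both are zero if $n=1$. It suffices to show $|\int\Psi\delta|\le C\varepsilon_n/n$.

Put $\Phi(y)=EF(S'+y,M')$. Then $|\Psi(y)-\Phi(y)|\le P(M'<y)$, which is at most $2\exp(-ne^{-y}/2)$ for $y\le\ell_n$. Since $\int_0^\infty e^{-y}\exp(-ne^{-y}/2)\,dy\le2/n$, (5) gives
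$$\int|\Psi-\Phi|\,|\delta|\le C\varepsilon_n/n .$$

To treat $\Phi$, generate each of the $n-1$ variables by an independent coin toss. With probability $1/4$ it is uniform on $[0,1]$, and otherwise it follows the residual law. Let $j$ be the number of uniform variables. Let $\mathcal A$ be the event that $j\ge\max\{4,n/8\}$ and that some residual variable exceeds 1. A binomial tail bound gives $P(\mathcal A^c)\le Ce^{-cn}$.

Condition on the coins and the residual variables. On $\mathcal A$, the maximum $M'$ is then fixed, and $S'$ is a constant plus a sum of $j$ uniforms, whose density we call $q_j$. For $i\ge2$, the density $q_i$ is unimodal with maximum at most $C/\sqrt i$, so $\|q_i'\|_1\le C/\sqrt i$. Therefore
$$\|q_j''\|_1\le\|q'_{\lfloor j/2\rfloor}\|_1\,\|q'_{\lceil j/2\rceil}\|_1\le C/n .$$
Splitting the expectation according to $\mathcal A$ gives $\Phi=\Phi_1+\Phi_2$, with $|\Phi_1''|\le C/n$ and $|\Phi_2|\le Ce^{-cn}$. Affine functions integrate to zero against $\delta$. Taylor's formula and (5) now yield $|\int\Phi\delta|\le C\varepsilon_n/n$, proving the claim.

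*Step 3: the random count and the remainder.* The functions $\log(e+x)$ and $\log^2(e+x)$ are concave on $[0,\infty)$. Jensen's inequality gives $E\varepsilon_{n^*}\le C(\alpha\ell+\beta\ell^2)$.

Given $Z>u$, the law of $h(Z-u)/\mu$ is within $\gamma$ of the law with density $g$. By Step 2 and the argument for (i), the features computed with the scale $\mu/h$ are within
$$C(\alpha\ell+\beta\ell^2)+(1+\lambda)\gamma+2e^{-L}$$
of $\Pi_\lambda$. The assumption on $\nu$ also gives $h\sigma/\mu=1+O(\gamma)$. Rescaling an exponential variable by $1+O(\gamma)$ changes its law by $O(\gamma)$ in total variation. Passing to the scale $\sigma$ therefore costs at most $C(1+\lambda)\gamma$. ∎

*Shifted thresholds.* We verify the last claim of Section 2.2. Take $\lambda=1$. The event $N=1$ has $\Pi_1$-probability above $1/2$, so (3) gives $d_{TV}(G,\mathrm{Exp})\le4\Delta_{k,1}$. By the proof of (i), the entire list of standardized excesses is within $8\Delta_{k,1}+2/k$ of a list of $n^*$ exponentials.

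In the latter list, some entry exceeds $x$ with probability at least $e^{-x}/2$. Given that event, the features of the overshoots above $x$ have law $\Pi_{e^{-x}}$, by Poisson thinning and lack of memory. Another use of (3) proves the claim.

### A.2 Proof of Theorem 2(i)

Call $r:[0,\infty)\to[0,\infty)$ a *$\kappa$-profile* if it is continuous, strictly increasing and concave, $r(0)=0$, and $r^\kappa$ is convex.

For such a function, $r'$ is nonincreasing and $r^{\kappa-1}r'$ is nondecreasing. Hence $r'$ is positive and locally Lipschitz on $(0,\infty)$, and $-(\kappa-1)r'^2\le rr''\le0$ almost everywhere. Concavity of $r$ and convexity of $r^\kappa$ also give $r/(\kappa t)\le r'\le r/t$. Thus $\tau=r/r'$ satisfies
$$t\le\tau(t)\le\kappa t,\qquad 1\le\tau'\le\kappa\ \text{ a.e.}\tag{6}$$

**Lemma 5** *Let $a\ge1$ be real and let $r$ be a $\kappa$-profile. Let $Z$ have density $f$ proportional to $e^{-t}(r^a)'(t)$ on $(0,\infty)$. Suppose $P(Z>u)=e^{-L}$ with $L\ge8+2\log\kappa$. Put $b=\tau(u)-a$ and $h=b/\tau(u)$. Then*
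$$b\ge\max\{L/6,\ \sqrt{aL/6}\},\tag{7}$$
*and for $y\ge0$,*
$$-\frac{\kappa y}{b}-\frac{\kappa ay^2}{2b^2}\le\log\frac{f(u+y/h)}{f(u)}+y\le0.\tag{8}$$

**Proof** Put $H(t)=e^{-t}r(t)^a$, so that $(\log H)'=a/\tau-1$. Integration by parts gives $f=aH/(\tau\int H)$.

Let $t_*$ solve $\tau(t_*)=a$. By concavity, $r(t)\le r(t_*)(1+(t-t_*)/a)$. Therefore
$$\int H\le H(t_*)\,e^aa^{-a}\Gamma(a+1)\le e\sqrt a\,H(t_*),$$
where the last step is Stirling's bound.

Put $u'=\max\{u,t_*\}$, $\tau_0=\tau(u')$, $b'=\tau_0-a\ge0$ and $B=b'^2/\tau_0$. By (6), $u'-t_*\le b'$. On $[t_*,u']$ we have $1-a/\tau\le b'/\tau_0$. Hence $H(u')\ge e^{-B}H(t_*)$, and
$$f(u')\ge\sqrt a\,e^{-B-1}/\tau_0 .$$

Since $(\log f)'=-1+(a-\tau')/\tau$, (6) gives, for almost every $x\ge0$,
$$-\frac\kappa{\tau_0}-\frac{\kappa ax}{\tau_0^2}\le(\log f)'(u'+x)+\frac{b'}{\tau_0}\le0.\tag{9}$$
As $\tau_0\ge a\ge1$, the function $\log f$ falls by at most $\sqrt B+2$ on $[u',u'+\sqrt a/\kappa]$. Consequently
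$$e^{-L}\ge P(Z>u')\ge\frac a{\kappa\tau_0}\,e^{-B-\sqrt B-3}.$$

The identity $b'^2=B(a+b')$ gives $b'\le B+\sqrt{aB}$. So $\tau_0/a\le1+B+\sqrt B\le e^{B+\sqrt B}$, and
$$L\le2B+2\sqrt B+3+\log\kappa\le3B+4+\log\kappa .$$
Thus $B\ge L/6>0$, which forces $u'=u$ and $b'=b$. The same identity gives $b\ge\max\{B,\sqrt{aB}\}$, which is (7). Integrating (9) gives (8). ∎

**Proof of Theorem 2(i)** We may assume $L\ge16\kappa$ and $x_0=0$. Adding a constant to $Z$ leaves the features unchanged, so we take $Z=\varphi(X)-\varphi(0)$.

Since $e^{-\varphi}$ is integrable and $\varphi$ is convex, $\varphi$ tends to infinity at infinity. For a unit vector $\theta$, the function $s\mapsto\varphi(s^{1/\kappa}\theta)$ is concave, nondecreasing and unbounded, hence strictly increasing. The inverse $\rho_\theta$ of $s\mapsto\varphi(s\theta)-\varphi(0)$ is therefore a $\kappa$-profile. Write $\tau_\theta=\rho_\theta/\rho_\theta'$.

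In polar coordinates, the volume of $\{\varphi-\varphi(0)\le t\}$ and the density of $Z$ are
$$v(t)=\frac1d\int\rho_\theta(t)^d\,d\theta,\qquad f(t)=p(0)e^{-t}v'(t)=p(0)e^{-t}\int\frac{\rho_\theta(t)^d}{\tau_\theta(t)}\,d\theta .$$

*Case $d\ge\kappa$.* Put $r=v^{1/d}$. The Brunn–Minkowski inequality, applied to the sublevel sets of the convex function $\varphi$, shows that $r$ is concave. Moreover $r(t)^\kappa$ is a constant times the $L^{d/\kappa}(d\theta)$ norm of $\rho_\theta(t)^\kappa$. This norm is convex and monotone on nonnegative functions, and each $\rho_\theta^\kappa$ is convex. Hence $r^\kappa$ is convex.

So $r$ is a $\kappa$-profile, with no loss depending on the dimension. Lemma 5 with $a=d$ gives (1) with
$$\alpha=\frac\kappa b\le\frac{6\kappa}L,\qquad\beta=\frac{\kappa d}{2b^2}\le\frac{18\kappa}L\min\Big\{1,\frac dL\Big\}.$$

*Case $d<\kappa$.* By (6),
$$\big|(\log(\rho_\theta^d/\tau_\theta))'\big|=|d-\tau_\theta'|/\tau_\theta\le\kappa/t .$$
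Integrating first in $t$ and then over $\theta$ gives $|\log(v'(u+y)/v'(u))|\le\kappa y/u$. Thus (1) holds with $h=1$, $\alpha=\kappa/u$ and $\beta=0$.

To bound $u$, note that convexity of $\rho_\theta^\kappa$ gives $v(2u)\ge2^{d/\kappa}v(u)\ge(1+\frac1{2\kappa})v(u)$. Also $p(0)v(u)\ge P(Z\le u)\ge1/2$. Therefore
$$e^{-L}\ge p(0)e^{-2u}\big(v(2u)-v(u)\big)\ge e^{-2u}/(4\kappa).$$
It follows that $u\ge L/4$ and $\alpha\le4\kappa/L$.

In both cases, Theorem 1(ii) with $\nu=0$ and the inequality $e^{-L}\le1/L\le R$ finish the proof. ∎

### A.3 Proof of Theorem 2(ii)

**Proof** We construct two densities in $\mathcal P(d,\kappa)$ whose feature laws are far apart. They cannot then both be close to $\Pi_\lambda$.

Let $A\ge1$ be a large universal constant, chosen in Step 4. Put $s=\ell+A$ and $L_0=\max\{16,A+1\}$. Since $\lambda\le\sqrt k$, we have $\ell\le L+1$, and so $s\le2L$. The constants in Steps 1–3 do not depend on $A$.

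*Step 1: the first density.* Let $p_0\propto e^{-|x|}$, which is 1-regular. Up to a shift, $Z$ has the gamma density $f_0$ of shape $d$, whose hazard rate is nondecreasing. Put $\Lambda(t)=-\log P_0(Z>t)$.

We use the bound $P_0(Z>d+\sqrt{2dx}+x)\le e^{-x}$ (Boucheron et al., 2013, Section 2.4). Together with (7) for $r(t)=t$, it shows that $t-d\asymp\Lambda(t)+\sqrt{d\Lambda(t)}$ when $\Lambda(t)\ge8$. Integrating the exponential of (8) shows that the hazard rate there satisfies $\Lambda'(t)\asymp(t-d)/t$.

Put $b=L+\sqrt{dL}$ and $h=b/(d+L)$. Then
$$t\asymp d+L\quad\text{and}\quad\Lambda'(t)\asymp h\qquad\text{whenever }L/2\le\Lambda(t)\le3L.\tag{10}$$
Define $u_0<t_1<t_2$ by $\Lambda=L$, $L+s/2$ and $L+s$ respectively, and put $D=t_2-t_1$. By (10), $D\asymp t_2-u_0\asymp s/h$ and $D/t_2\asymp s/b$. The mean excess over $u_0$ satisfies $\sigma_0\asymp1/h$.

*Step 2: the second density.* Put
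$$Q=1+\frac{(d-1)D}{2t_2},\qquad\eta=\min\Big\{\frac{\kappa D}{8t_2},\frac1{2Q}\Big\},\qquad\varepsilon=\eta Q\le\frac12 .$$
Since $s\ge\ell$ and $\ell/b\le2$,
$$\frac{\kappa DQ}{t_2}\ge c\kappa\Big(\frac\ell b+\frac{d\ell^2}{b^2}\Big)\ge cR .$$
For the last inequality, use $b\le2L$ if $d\le L$, and $b\le2\sqrt{dL}$ otherwise. Hence $\varepsilon\ge c\min\{1,R\}$.

Let $\zeta=0$ on $[0,t_1]$, and let $\zeta'(t)=\eta\min\{1,(t-t_1)/D\}$ for $t\ge t_1$. The function $r(t)=t-\zeta(t)$ is concave with $r'\ge1/2$. Because $\kappa\ge2$,
$$-rr''\le t_2\eta/D\le\kappa/8\le(\kappa-1)r'^2\quad\text{a.e.}$$
So $r$ is a $\kappa$-profile, and $p_1\propto\exp(-r^{-1}(|x|))$ belongs to $\mathcal P(d,\kappa)$.

Under $p_1$, the shifted variable $Z=r^{-1}(|X|)$ has density $f_0w/E_0w(Z)$, where
$$w(t)=(1-\zeta(t)/t)^{d-1}(1-\zeta'(t)).$$
The function $w$ is nonincreasing, equals 1 on $(0,t_1]$, and is at most $e^{-\varepsilon}$ on $[t_2,\infty)$. For $t\ge t_1$,
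$$1-w(t)\le\eta\Big(1+\frac{(d-1)(t-t_1)}{t_1}\Big)\le C\varepsilon\big(1+h(t-t_1)\big).$$
Given $Z>t_1$, the variable $h(Z-t_1)$ has a bounded second moment under $P_0$, because the hazard rate is at least $ch$. Since $h(t_1-u_0)\le Cs$, we obtain
$$e^LE_0\big[(1-w(Z))\big(1+h(Z-u_0)_+\big)\big]\le\omega:=C\varepsilon se^{-s/2}.\tag{11}$$
We take $A$ large enough that $\omega\le1/2$.

*Step 3: the threshold and scale barely move.* Let $u_1$ and $\sigma_1$ be the threshold and scale under $p_1$. As $w$ is nonincreasing, $u_1\le u_0$. By (11),
$$e^{-L}\ge E_0[w(Z);Z>u_1]\ge P_0(Z>u_1)-\omega e^{-L}.$$
Thus $\Lambda(u_1)\ge L-\omega$, and (10) gives $u_0-u_1\le C\omega/h$. Similarly,
$$\sigma_1\ge e^LE_0[w(Z)(Z-u_0)_+]\ge\sigma_0-\omega/h .$$
Put $y=(t_2-u_0)/\sigma_0\le Cs$. Then $u_1+y\sigma_1\ge t_2-Cs\omega/h$.

*Step 4: the maxima differ.* Let $q_i=P_i(Z>u_i+y\sigma_i)$, so that $q_0=e^{-L-s}$. Below $t_2$ the hazard rate of $P_0$ is at most $Ch$, and $E_0w(Z)\ge1-\omega$. Hence
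$$q_1\le q_0\,\frac{e^{Cs\omega}-1+e^{-\varepsilon}}{1-\omega}.$$
Here $s\omega=C\varepsilon s^2e^{-s/2}$ with $s\ge A$, and $e^{-\varepsilon}\le1-3\varepsilon/4$. Fix $A$ so large that $q_1\le(1-\varepsilon/2)q_0$.

Under $p_i$,
$$P_i(M/\sigma_i>y\mid N\ge1)=\frac{1-(1-q_i)^k}{1-(1-\lambda/k)^k}.$$
The denominator is the same for both densities and is at most $\min\{1,\lambda\}$. Moreover $kq_0=e^{-A}\lambda/(e+\lambda)$ lies between $e^{-A}\min\{1,\lambda\}/4$ and $1/2$. The two probabilities therefore differ by at least
$$\frac{k(q_0-q_1)(1-kq_0)}{\min\{1,\lambda\}}\ge\frac{e^{-A}\varepsilon}{16}.$$
By the triangle inequality, one of $p_0,p_1$ has $\Delta_{k,\lambda}\ge e^{-A}\varepsilon/32\ge c\min\{1,R\}$. ∎

### A.4 Proof of Theorem 4

**Proof** By affine invariance, take $\Sigma=I$. The density is real analytic and nonconstant, so $Z$ has a continuous law. Put
$$a=d/2,\qquad W=\log(1/\pi_{\min})\le K,\qquad\eta=6K/d .$$
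We may assume that $L$ and $d$ are large, and that $\eta$ and $K/\sqrt{dL}$ are small.

*Step 1: polar representation.* Write $X=\mu_J+\sqrt{2U}\,\theta$. Here the label $J$, the uniform unit vector $\theta$ and the gamma variable $U$ of shape $a$ are independent. Put $\delta_j=\mu_j-\mu_J$. Up to an additive constant,
$$Z=U-\psi(\sqrt{2U}),\qquad\psi(s)=\log\sum_j\pi_j\exp\big(s\langle\theta,\delta_j\rangle-|\delta_j|^2/2\big).$$
The function $\psi$ is convex, $\psi(0)\le0$, and the term $j=J$ shows that $\psi\ge-W$. In particular $Z\le U+W$, so $\sigma$ is finite.

Let $\mathcal G$ be the event that $\langle\theta,\delta_j\rangle\le\sqrt\eta\,|\delta_j|$ for all $j$. For a unit vector $e$ and $0\le x<1$, one has $P(\langle\theta,e\rangle>x)\le e^{-dx^2/2}$ (Ball, 1997, Lemma 2.2). There are at most $e^W$ components, so
$$P(\mathcal G^c)\le e^{W-3K}\le1/2 .$$
On $\mathcal G$ we have $\psi(s)\le\eta s^2/2$ for $s\ge0$. Comparing $\psi'(s)$ with the slopes of $\psi$ over $[0,s]$ and $[s,2s]$ gives
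$$-W/s\le\psi'(s)\le2\eta s+W/s .\tag{12}$$

*Step 2: the threshold.* On $\mathcal G$ we have $Z\ge(1-\eta)U$. Hence $P(U>u/(1-\eta))\le2e^{-L}$. By (7) with $r(t)=t$,
$$u\ge(1-\eta)\big(a+\sqrt{dL}/4\big)\ge a+\sqrt{dL}/8 .$$
Put $b=u-a+1\ge\sqrt{dL}/8$ and $h=b/u$. The smallness assumptions give $u-W\ge a$ and $W\le b/2$.

*Step 3: the part on $\mathcal G$.* Fix $(J,\theta)$ in $\mathcal G$. The map $t\mapsto t-\psi(\sqrt{2t})$ is at most $u$ on $[0,a]$. By (12), its derivative is within $3\eta$ of 1 on $[a,\infty)$, and there $|\psi(\sqrt{2t})|\le\eta t$. It thus has an inverse $t(z)$ for $z\ge u$, with
$$t'(z)=1+O(\eta),\qquad t(z)=z(1+O(\eta)).$$

The conditional density of $Z$ at $z>u$ is $g_a(t(z))\,t'(z)$, where $g_a$ is the density of $U$. We have
$$-\frac{d}{dz}\log g_a(t(z))=t'(z)\Big[h+(a-1)\Big(\frac1u-\frac1z\Big)+O\Big(\frac{\eta a}u\Big)\Big].$$
The middle term in the bracket lies between $0$ and $a(z-u)/u^2$. Integrating up to $z=u+y/h$ shows that the conditional density satisfies (1), with $f_*$ its value at $u$ and
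$$\alpha=C\Big(\eta+\frac{\eta a}b\Big)\le CK\Big(\frac1d+\frac1{\sqrt{dL}}\Big),\qquad\beta=\frac a{b^2}\le\frac CL .$$
The numbers $h,\alpha,\beta$ do not depend on $(J,\theta)$. Averaging over $\mathcal G$ therefore shows that the density $f$ of the measure $P(Z\in\cdot\,;\mathcal G)$ satisfies (1) as well.

*Step 4: the remainder.* Let $\nu$ be the measure $P(Z\in\cdot\,;\mathcal G^c)$ on $(u,\infty)$. If $J$ maximizes $\langle\theta,\mu_j\rangle$ over $j$, then $\psi\le0$ on $[0,\infty)$ and $Z\ge U$. This event is independent of $U$ and has probability at least $e^{-W}$. Hence $P(U>u)\le e^{W-L}$.

The hazard rate of $U$ is at most 1, so $P(U>u-W)\le e^{2W-L}$. Beyond $u-W$ the hazard rate is at least $(b-W)/(u-W)\ge h/2$, so the mean excess of $U$ over $u-W$ is at most $2/h$. Using $Z\le U+W$ and the independence of $U$ and $\mathcal G$,
$$e^L\int\big(1+h(z-u)\big)\,\nu(dz)\le3e^{2W}P(\mathcal G^c)\le3e^{-3(K-W)}\le\frac3{d(1+\lambda)} .$$
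Theorem 1(ii) now gives the stated bound. ∎
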